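# Learning Relational Causal Models with Cycles Is Undecidable beyond Three Hops

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational causal models with cycles describe units that influence each other through a network. Complete constraint-based discovery algorithms are known for cyclic models of i.i.d. data and for acyclic relational models. When cycles and relations occur together, the known guarantee assumes that the model has a relational acyclification within its own hop threshold. We show that some restriction is unavoidable. Over one fixed entity-relationship diagram and with hop threshold four, no algorithm is both sound and complete, even with a perfect separation oracle. Markov equivalence is undecidable there, although every single separation query is decidable. These results hold for $\sigma$-separation and $d$-separation, under both path and bridge burning semantics. Under path semantics the threshold is exact: for hop threshold at most three, we give a sound and complete algorithm for all cyclic relational causal models.

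## 1 Introduction

People, firms and media outlets react to those they are connected with. Relational causal models describe such systems by a finite list of dependencies that is reused across a network of any size. Mutual influence appears as a cycle in this list. A basic task is to determine which dependencies, and in particular which feedback loops, can be confirmed or ruled out from conditional independences.

Each half of this task has a complete solution. Mooij and Claassen (2020) solve it for cyclic models of i.i.d. data, and Lee and Honavar (2016) solve it for acyclic relational models. Ahsan, Arbour, and Zheleva (2023) take up the combination. They show that the RCD algorithm remains sound and complete if the model has a relational acyclification that does not increase its hop threshold. They suggest that a larger, explicitly bounded threshold may handle the remaining models, and leave this open.

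In this work, we show that the general problem has no solution. From an input to a Turing machine we build two relational models that differ in one feedback dependency. If the machine runs forever, the models have the same separations on every network. If it halts, two relational separation queries rule that dependency out. We also prove that the oracle of these models is computable, so a complete discovery algorithm would decide the halting problem. In particular, no computable enlargement of the hop threshold suffices. The construction uses dependencies of four hops, and we prove that three hops are too few under path semantics.

## 2 Related Work

Verma and Pearl (1990) characterize Markov equivalence of acyclic graphs. Richardson (1996) decides it in polynomial time for cyclic graphs under $d$-separation, where it already depends on non-local features. Building on Spirtes (1995), Forré and Mooij (2017) introduce $\sigma$-separation and acyclification. Mooij and Claassen (2020) use them to prove that PC and FCI are sound and complete in the presence of cycles.

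Maier, Marazopoulou, and Jensen (2013) define relational $d$-separation, which quantifies over all networks, and represent it by abstract ground graphs. RCD (Maier et al. 2013) works on this representation. Lee and Honavar (2015) show that the representation can miss separations. They later characterize Markov equivalence of acyclic relational models under path semantics and give a complete algorithm for every hop threshold (Lee and Honavar 2016). Ahsan, Arbour, and Zheleva (2022, 2023) develop relational $\sigma$-separation, the $\sigma$-abstract ground graph ($\sigma$-AGG) and relational acyclification. Negro et al. (2025) allow latent confounders in acyclic relational models.

Among hardness results, Mogensen and Hansen (2022) prove that Markov equivalence is coNP-complete for a class of graphs representing stochastic processes. Li (2024) proves that the independences jointly implied by two Bayesian networks are undecidable. The work closest in technique is that of Figueira and Romero (2023), who show that containment of conjunctive regular path queries is undecidable when atoms must be matched by simple paths. We share their idea that forbidding a simple path forces vertices to coincide. Here that idea must be expressed through separation statements while the oracle stays computable. Our decidability proofs use graph folding (Stallings 1983) and monadic second-order logic (Courcelle 1990).

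## 3 Preliminaries

### 3.1 Cyclic Graphical Causal Models

Let $G$ be a finite directed graph without self-loops. We write $AN(\mathbf C)$ for the ancestors of a set $\mathbf C$, including $\mathbf C$, and $SC(v)$ for the strongly connected component of $v$.

A walk is *$d$-blocked* by $\mathbf C$ if it has an endpoint in $\mathbf C$, a collider outside $AN(\mathbf C)$, or a non-collider in $\mathbf C$. For *$\sigma$-blocking*, that non-collider must also point to a neighbor on the walk in a different strongly connected component. A walk that is not blocked is *open*. Two sets are *separated* given $\mathbf C$ if no open walk joins them. Unless a criterion is named, every statement below holds for both.

The *family* of $v$ under $d$-separation consists of $v$ and its parents. Under $\sigma$-separation it consists of $SC(v)$ and the parents of its members. A set is *covered* if it lies in the $\sigma$-family of one of its own members. Appendix A derives the following facts from known results.

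**Lemma 1.**

1. Disjoint sets $\mathbf U,\mathbf V$ are separated given a third disjoint set $\mathbf C$ if and only if $\mathbf C$ disconnects them in the *moral graph*. This is the undirected graph on $AN(\mathbf U\cup\mathbf V\cup\mathbf C)$ obtained by making the family of each of its nodes a clique.
2. If two nodes are joined by an open walk given $\mathbf C$, they are joined by one whose colliders all lie in $\mathbf C$.
3. Two graphs on the same nodes have the same $\sigma$-separations if and only if they have the same covered sets of size at most three.

### 3.2 Relational Causal Models

A *diagram* consists of entity classes, relationship classes and cardinalities. Each relationship class joins two or more distinct entity classes, each with cardinality ONE or MANY. A *schema* is a diagram together with attribute classes.

A *skeleton* is a finite bipartite graph of entity items and relationship items. A relationship item has exactly one neighbor in each participating class, and distinct relationship items of one class have distinct tuples of neighbors. Cardinality ONE means that an entity lies in at most one item of that relationship class.

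A *relational path* $P$ is an alternating sequence of incident classes. It never contains $[A,R,A]$ for an entity class $A$, and it contains $[R,A,R]$ only for cardinality MANY. Its number of *hops* is its number of classes minus one. We write $\bar P$ for its reversal and $PQ$ for concatenation at a shared class. A *$P$-walk* is a walk in the skeleton whose classes spell $P$.

There are two standard definitions of the terminal set $P|_i$ of an item $i$.

- Under *path semantics*, it consists of the ends of the simple $P$-walks from $i$.
- Under *bridge burning semantics*, one follows $P$ from $\{i\}$ layer by layer and discards items met in earlier layers. The terminal set is the last layer.

A diagram is *one-to-one* if all cardinalities are ONE. There is then at most one $P$-walk from $i$. Under both semantics, $P|_i$ is the end of this walk if it exists and is simple, and is empty otherwise.

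In any diagram, the semantics agree on paths of at most two hops, and on paths of three hops if all relationships are binary. They also agree on *squares*, meaning paths $[A,R,A',R',A]$ with $A$ an entity class and $R\ne R'$. A walk along a square is either simple or returns to its starting item.

A *model* $\mathcal M=\langle\mathcal S,\mathcal D\rangle$ is a schema with a set of dependencies $P.X\to Y$, where $P$ leads from the class of $Y$ to the class of $X$. We omit $P$ when it has zero hops, in which case $X\neq Y$. The model has *hop threshold* $h$ if all these paths have at most $h$ hops. Cycles are allowed, and all attributes are observed. The *ground graph* on a skeleton has an edge $j.X\to i.Y$ for every dependency $P.X\to Y$ and every $j\in P|_i$.

### 3.3 Relational Markov Equivalence

A *ground query* names a skeleton and three sets of nodes, and asks whether the first two are separated given the third. A *relational query* names three finite sets $\mathbf U,\mathbf V,\mathbf W$ of variables $P.X$ whose paths start in a common class. It asks whether $\mathbf U|_b$ and $\mathbf V|_b$ are separated given $\mathbf W|_b$ for every skeleton and every item $b$ of that class. This is the usual relational $d$- or $\sigma$-separation.

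Two models on one schema are *relationally equivalent* if they agree on all relational queries. They are *ground equivalent* if they agree on all ground queries. Ground equivalence implies relational equivalence.

## 4 Complete Relational Causal Discovery with Cycles

As in earlier completeness theorems, an algorithm sees the true model through a separation oracle.

**Problem 1.** Given a schema, a hop threshold $h$, and an oracle for the ground and relational queries of an unknown model $\langle\mathcal S,\mathcal D\rangle$ with that threshold, halt and output statements of the form "$\delta\in\mathcal D$" or "$\delta\notin\mathcal D$", where $\delta$ is a dependency of at most $h$ hops.

An algorithm is *sound* if its statements are always true. It is *complete* if it outputs every statement that holds in all relationally equivalent models with threshold $h$. It is *strongly complete* if it does so for ground equivalence. An algorithm with any kind of output is *Markov complete* if it gives different outputs on models that are not relationally equivalent.

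Our negative result allows both kinds of query and rules out even the weaker notion of completeness. Our positive result uses only ground queries and achieves the stronger notion.

### An example

Consider the graph
$$t\to x_1\rightleftarrows x_2\rightleftarrows\cdots\rightleftarrows x_k,\qquad y\to t,\qquad y\to x_1 .$$
Adding the feedback edge $x_1\to t$ changes no separation. Now give $x_k$ a new parent $b$. Then $t$ and $b$ are marginally separated exactly when the feedback edge is absent, so the edge can be ruled out. Finally, add an edge from any $x_j$ to $y$. The feedback edge now lies inside a strongly connected component and is invisible again.

The edge can therefore be ruled out only if a chain of mutual influence reaches $b$ and nothing along the chain leads back to $y$. In a relational model the chain may follow the skeleton for an unbounded distance. We will make it follow a computation.

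## 5 Undecidability of Cyclic Relational Causal Discovery

### 5.1 Patrols

**Definition 1 (Patrol).** A *patrol* has a finite set of states, each assigned to an item class. These include states $\mathsf{start}$ and $\mathsf{goal}$ and some *alarm* states. It also has a finite set of *ties* $(q,P,q')$, where $q\neq q'$ and $P$ leads from the class of $q$ to that of $q'$. Such a tie *leaves* $q$ by $P$ and leaves $q'$ by $\bar P$.

On a skeleton, a *configuration* is a pair $(i,q)$ of an item and a state of its class. The undirected *configuration graph* joins $(i,q)$ to $(j,q')$ whenever $(q,P,q')$ is a tie and $j\in P|_i$. A connected component is *quiet* if it contains no alarm configuration. It is *saturated* if, for each of its configurations $(i,q)$ and each path $P$ by which a tie leaves $q$, a $P$-walk from $i$ exists, simple or not.

**Proposition 1.** There are a one-to-one diagram $\Delta_0$, an undecidable set $\mathrm{Halt}$ of inputs $w$, and patrols $\Pi_w$ over $\Delta_0$, computable from $w$, with the following properties. The diagram has entity classes $E,F,H$ and relationships of arity at most three. Every tie has two hops or is a square, and $\mathsf{start}$ and $\mathsf{goal}$ have class $E$. Moreover:

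1. On every skeleton, each quiet component contains at most one start configuration.
2. If $w\notin\mathrm{Halt}$, no quiet component contains both a start and a goal configuration.
3. If $w\in\mathrm{Halt}$, some skeleton $s^*$ has a quiet, saturated component $K^*$ containing a start and a goal configuration at different entities. Every entity of $s^*$ has degree at least two.

The proof is in Appendix B.

### 5.2 Two models that differ in one feedback dependency

Extend $\Delta_0$ to a one-to-one diagram $\Delta$. Add entity classes $Z,Z'$ and two binary relationship classes $R_z,R_z'$ between them. For each $A\in\{E,F,H,Z'\}$, add a binary class $J_A$ between $Z$ and $A$. Put $\rho=[Z,R_z,Z',R_z',Z]$. Let $\tau_1,\dots,\tau_r$ list all paths $[A,R,A']$ between entity classes of $\Delta_0$.

Each state $q$ of $\Pi_w$ contributes attributes $X_q,Y_q$ on its class. The class $E$ has one further attribute $T$. The class $Z$ has attributes $L_0,\dots,L_r$, $O_0,\dots,O_r$ and $B$. The model $\mathcal M_w$ has these dependencies:

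- **(D1)** $P.X_{q'}\to X_q$, $\ \bar P.X_q\to X_{q'}$, $\ P.Y_{q'}\to Y_q$ and $\bar P.Y_q\to Y_{q'}$, for each tie $(q,P,q')$.
- **(D2)** $X_q\to Y_q$, for each alarm state $q$.
- **(D3)** $Y_{\mathsf{start}}\to T$, $\ Y_{\mathsf{start}}\to X_{\mathsf{start}}$ and $T\to X_{\mathsf{start}}$.
- **(D4)** $[E,J_E,Z].B\to X_{\mathsf{goal}}$.
- **(D5)** $L_{k-1}\to O_k$ and $L_k\to O_k$ for $1\le k\le r$, together with $L_0\to O_0$, $\ \bar\rho.L_r\to O_0$ and $L_r\to B$.

Let $\delta$ be the dependency $X_{\mathsf{start}}\to T$, and let $\mathcal M_w^+$ be $\mathcal M_w$ with $\delta$ added. Both models have hop threshold four.

For a component $K$ of the configuration graph, put
$$X_K=\{i.X_q:(i,q)\in K\},\qquad Y_K=\{i.Y_q:(i,q)\in K\},\qquad T_K=\{i.T:(i,\mathsf{start})\in K\},$$
and let $V_K$ be their union. By (D1), each of $X_K$ and $Y_K$ is strongly connected. The only edges between $V_K$ and other nodes come from (D4), and they point into $X_K$.

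**Proposition 2.** If $w\notin\mathrm{Halt}$, then $\mathcal M_w$ and $\mathcal M_w^+$ are ground equivalent.

*Proof.* Fix a skeleton and add the edges of $\delta$ one component $K$ at a time. Only components with a start configuration receive edges. We use Lemma 1(1).

Suppose $K$ contains an alarm. By (D2) and (D3), $V_K$ is strongly connected, so the new edges change no ancestor set and no $\sigma$-family. The new $d$-family of $i.T$ is $\{i.T,i.Y_{\mathsf{start}},i.X_{\mathsf{start}}\}$. It lies in the old $d$-family of $i.X_{\mathsf{start}}$, which is already an ancestor of $i.T$. Hence no moral graph changes.

Suppose $K$ is quiet. By Proposition 1, it contains exactly one start configuration $(i,\mathsf{start})$ and no goal configuration. Thus $V_K$ is a connected component of the ground graph, and it suffices to consider queries inside it. Write $x,y,t$ for $i.X_{\mathsf{start}},i.Y_{\mathsf{start}},i.T$. Let $\Omega$ be the set of nodes named by the query.

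- If $\Omega$ meets $X_K$, its ancestor set is $V_K$ in both graphs. The only family that changes is that of $t$. Before and after the change it lies in the family of $x$, so the moral graphs agree.
- If $\Omega\subseteq Y_K$, its ancestor set is $Y_K$ in both graphs, and the moral graphs agree.
- Otherwise $t\in\Omega\subseteq Y_K\cup\{t\}$. The new edge adds $X_K$ to the moral graph. This set contains no node of $\Omega$ and is attached to the rest only through $y$ and $t$, which were already adjacent. No separation changes. ∎

### 5.3 Ruling out the feedback dependency

When $w\in\mathrm{Halt}$, the component $K^*$ exposes $\delta$ as in the example. A relational separation, however, must hold on every skeleton, including those where an alarm occurs. The dependencies (D5) let a conditioning set block all such skeletons.

**Proposition 3.** If $w\in\mathrm{Halt}$, there is a finite set $\mathbf W$ of variables, using only the attributes of $Z$, such that in $\mathcal M_w$:

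1. $[Z].L_0$ is not relationally separated from $[Z,J_E,E].X_{\mathsf{start}}$ given $\mathbf W$;
2. $[Z].L_0$ is relationally separated from $[Z,J_E,E].T$ given $\mathbf W$.

Consequently, no model relationally equivalent to $\mathcal M_w$ contains $\delta$.

*Proof.* **The conditioning set.** List the entities of $s^*$ as $e_1,\dots,e_N$, with $(e_1,\mathsf{start})$ and $(e_N,\mathsf{goal})$ in $K^*$. A *link of type* $\tau_k$ is a pair $i<j$ with $e_j\in\tau_k|_{e_i}$. For given $k$ and $j$ there is at most one such $i$. For $1\le k\le r$ and $1\le j\le N$, write $\tau_k=[A,R,A']$ and define
$$Q_{k,j}=\begin{cases}\rho^{\,i-1}\,[Z,J_A,A,R,A',J_{A'},Z]&\text{if }(i,j)\text{ is a link of type }\tau_k,\\ \rho^{\,j-1}&\text{if there is no such }i.\end{cases}$$
Let $\mathbf W$ consist of

- **(W1)** $Q_{k,j}.O_k$ for all these $k,j$;
- **(W2)** $\rho^{\,j-1}.O_0$ for $2\le j\le N$;
- **(W3)** $\rho^{\,j-1}.B$ for $1\le j<N$;
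- **(W4)** $(Q_{k,j}\,\rho^{\,N-j+1}).L_0$ for every $k$ and every link $(i,j)$ of type $\tau_k$.

**Proof of (1).** Add to $s^*$ a chain of $Z$-entities $z_1,\dots,z_N$, with $z_{j+1}\in\rho|_{z_j}$. Join each $z_j$ to $e_j$ by an item of the appropriate class $J_A$. Call the result $s^{**}$, and take the base $z_1$.

Each $Q_{k,j}$ ends at $z_j$. The paths in (W4) run past the end of the chain, so their terminal sets are empty. Hence the walk
$$z_1.L_0\to z_1.O_1\leftarrow z_1.L_1\to\cdots\leftarrow z_1.L_r\to z_2.O_0\leftarrow z_2.L_0\to\cdots\leftarrow z_N.L_r\tag{$*$}$$
is open. Continue it through $z_N.B$ to $e_N.X_{\mathsf{goal}}$, and then along a directed path in $X_{K^*}$ to $e_1.X_{\mathsf{start}}$. It remains open.

**Proof of (2).** Suppose that on some skeleton $s$, with some base $b$, an open walk joins $b.L_0$ to $[Z,J_E,E].T|_b$. Let $z_1=b,z_2,\dots$ be the entities reached by repeating $\rho$, for as long as they exist and are distinct. Since $\rho$ acts injectively, the sequence either stops or returns to $b$.

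*Step 1: the walk visits every node of $(*)$.* The node $b.O_0$ has no children. It is not conditioned on, because a simple walk of positive length cannot end at $b$. So the open walk avoids it.

Until the walk meets an $X$-node, it is therefore confined to a chain of the form $(*)$, of whatever length $s$ provides, and the pendant nodes $z_j.B$. It must leave through some $z_j.B$ as a non-collider. All these nodes are singleton strongly connected components, so (W3) forces $j\ge N$.

Thus $z_1,\dots,z_N$ exist and the walk visits all of $(*)$. The $O$-nodes have no children and the $L$-nodes have no parents. It follows that, for $j\le N$, every $z_j.O_k$ with $k\geq1$ is conditioned on and no $z_j.L_0$ is.

*Step 2: each $Q_{k,j}$ ends at $z_j$.* Fix $k$. The $N$ terminal sets $Q_{k,j}|_b$ have at most one element each, and together they contain $z_1,\dots,z_N$. So $Q_{k,j}|_b=\{z_{\beta(j)}\}$ for a permutation $\beta$.

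If $Q_{k,j}=\rho^{j-1}$, then $\beta(j)=j$. If $Q_{k,j}$ comes from a link $(i,j)$, its walk is simple and has already visited $z_1,\dots,z_i$, so $\beta(j)>i$. Suppose $\beta(j)<j$. The corresponding walk in (W4) then continues along the chain from $z_{\beta(j)}$ to $z_{\beta(j)+N-j+1}$. It is simple and its last index is at most $N$. This conditions on an $L_0$-node of $(*)$, contrary to Step 1. Hence $\beta(j)\ge j$ for all $j$, and $\beta$ is the identity.

*Step 3: $s^*$ maps into $s$.* If $e_j$ has class $A$, let $\varphi(e_j)$ be the entity joined to $z_j$ by $J_A$. Every index occurs in a link, so Step 2 shows that this entity exists. Step 2 also shows that if $e_i,e_j$ share an item of class $R$, then so do $\varphi(e_i),\varphi(e_j)$. An entity lies in at most one item of class $R$. Therefore $\varphi$ extends to a map $s^*\to s$ that preserves classes and adjacency.

*Step 4: the component $K$ of $(\varphi(e_1),\mathsf{start})$ is quiet.* Let $(i,q)\in K^*$, and suppose a tie leaving $q$ by $P$ joins $(\varphi(i),q)$ to $(j,q')$. By saturation, the $P$-walk from $i$ exists in $s^*$. Its image is the unique $P$-walk from $\varphi(i)$, which is simple. So the original walk is simple too. Its end $i'$ satisfies $(i',q')\in K^*$ and $\varphi(i')=j$. By induction, $K$ lies in the image of $K^*$ and contains no alarm.

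*Step 5: contradiction.* Since $K$ is quiet, no edge of the ground graph leaves $X_K$. Every walk from $b.L_0$ to $\varphi(e_1).T$ passes through $X_K$. A maximal stretch of the walk inside $X_K$ is bounded by two edges pointing into $X_K$, so it contains a collider. All descendants of this collider lie in $X_K$, and none is conditioned on. The walk is blocked, which proves (2).

Finally, suppose a model satisfies (1) and contains $\delta$. An open walk witnessing (1) can be extended by an edge $i.X_{\mathsf{start}}\to i.T$. Neither node is conditioned on, so the model violates (2). ∎

### 5.4 No algorithm is sound and complete

Undecidable equivalence does not by itself exclude a discovery algorithm, since an uncomputable oracle might supply the missing information. The next result, proved in Appendix C, removes this possibility.

**Proposition 4.** Given a model over a one-to-one diagram and a relational query, the answer to the query is computable. Over $\Delta$, this remains true if only skeletons whose entities all have degree at least two are admitted.

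**Theorem 1.** Consider models over the fixed diagram $\Delta$ with any fixed hop threshold $h\ge4$. For either separation criterion and either semantics:

1. Relational equivalence and ground equivalence are undecidable.
2. No algorithm for Problem 1 is sound and complete.
3. No algorithm is Markov complete.
4. No computable function $g$ has the following property: any two relationally inequivalent models with $k$ attributes disagree on a relational query with paths of at most $g(k)$ hops, or on a ground query with at most $g(k)$ items.

All four statements remain true if every entity is required to have degree at least two.

*Proof.* The semantics agree because $\Delta$ is one-to-one. If $w\notin\mathrm{Halt}$, Proposition 2 makes $\mathcal M_w$ and $\mathcal M_w^+$ equivalent in both senses. If $w\in\mathrm{Halt}$, Proposition 3 makes them inequivalent in both senses. This proves (1).

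Ground queries concern finite graphs, and relational queries are decidable by Proposition 4. Given $w$, we can therefore simulate any algorithm on either model.

Simulate a sound and complete algorithm on $\mathcal M_w$. If $w\in\mathrm{Halt}$, completeness and Proposition 3 force the output "$\delta\notin\mathcal D$". If $w\notin\mathrm{Halt}$, the algorithm behaves identically on $\mathcal M_w^+$, so soundness forbids that output. This would decide $\mathrm{Halt}$, which proves (2).

A Markov complete algorithm would give different outputs on the two models exactly when $w\in\mathrm{Halt}$. This proves (3). A function $g$ as in (4) would let us decide $\mathrm{Halt}$ by comparing the models on finitely many queries.

For the last claim, Proposition 2 and Proposition 3(2) hold on all skeletons. The skeleton $s^{**}$ meets the degree condition, and Proposition 4 covers the restricted oracle. ∎

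The degree condition is one of the assumptions of Ahsan, Arbour, and Zheleva (2023). Theorem 1 does not conflict with their theorem, which concerns $\sigma$-AGGs and assumes an acyclification. It does limit their proposed extension to the threshold $\lfloor(2+l^c)/2\rfloor h$, where $l^c$ is the length of the longest cycle of dependencies. Over $\Delta$, that threshold has a computable bound in the number of attributes. By part (4), it cannot yield Markov completeness for relational $\sigma$-separation.

Neither ternary relationships nor cardinality ONE is the source of the difficulty. Appendix D proves the following.

**Corollary 1.**

1. Theorem 1 holds for $h\geq6$ over a fixed one-to-one diagram whose relationships are all binary.
2. Over $\Delta$ with every cardinality changed to MANY, and for $h\geq4$, ground equivalence is undecidable. No algorithm that asks only ground queries is sound and strongly complete there.

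## 6 Soundness and Completeness up to Three Hops

A dependency of four hops can detect whether a walk closes up. Under path semantics a shorter one cannot, and this allows us to simplify any skeleton that distinguishes two models. We use two lemmas from Appendix C. An *immersion* is a map between skeletons that preserves classes and adjacency and is injective on the neighbors of each item.

**Lemma 2 (Unfolding).** Let $s_0$ be a subgraph of a skeleton $s$ with $a$ edges, and take $k$ walks in $s$ with endpoints in $s_0$. There are a skeleton $s'\supseteq s_0$ of treewidth at most $a+k+1$ and an immersion $\psi:s'\to s$ fixing $s_0$, such that each walk lifts to a walk of $s'$ with the same endpoints. Under path semantics, the same holds for $k$ walks in a ground graph whose end nodes belong to items of $s_0$.

**Lemma 3.** Given a schema and an integer $k$, it is decidable whether two given models disagree on a ground query over some skeleton of treewidth at most $k$. It is also decidable whether a given relational separation fails in a given model on some such skeleton and base. Any first-order condition may be imposed on the skeleton and base.

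**Theorem 2.** Under path semantics and for $h\le3$, ground equivalence is decidable, and Problem 1 has a sound and strongly complete algorithm that asks only ground queries. This holds for all schemas and all cyclic models. It also holds under bridge burning semantics if $h\le2$, or if $h=3$ and the diagram is binary or one-to-one.

*Proof.* The last sentence follows from the agreement of the semantics, so assume path semantics. An immersion sends a simple path to a walk that never immediately retraces an edge. In a bipartite graph, such a walk with at most three edges is simple. Hence an immersion $s'\to s$ sends ground edges to ground edges for every model with $h\le3$.

Suppose $\mathcal M$ and $\mathcal M'$ disagree on a skeleton $s$. We show that they disagree on a skeleton of treewidth at most seven. In each case we may exchange the names of the models.

*$\sigma$-separation.* By Lemma 1(3), some set $\Omega$ of at most three nodes is covered under $\mathcal M$ but not under $\mathcal M'$. Say it lies in the family of $v\in\Omega$. For each other $u\in\Omega$, choose $u'\in SC(v)$ with $u=u'$ or $u\to u'$. Record this edge, if any, and directed paths from $u'$ to $v$ and back.

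Apply Lemma 2 to these at most six walks, with $s_0$ consisting of their end items. On $s'$, the set $\Omega$ is still covered under $\mathcal M$. If it were covered under $\mathcal M'$, applying $\psi$ would show that it is covered on $s$. So the models disagree on $s'$.

*$d$-separation.* Some nodes $u,v$ are connected given a set $\mathbf C$ under $\mathcal M$ but separated under $\mathcal M'$. Take an open walk with all colliders in $\mathbf C$. Apply Lemma 2 to it, with $s_0$ consisting of its end items, and put $\mathbf C'=\psi^{-1}(\mathbf C)$. The lifted walk is open given $\mathbf C'$. If $u,v$ were connected given $\mathbf C'$ under $\mathcal M'$, Lemma 1(2) would give an open walk with all colliders in $\mathbf C'$. Its image on $s$ would be open given $\mathbf C$, a contradiction.

Lemma 3 now decides ground equivalence. The discovery algorithm lists the finitely many models with the given schema and threshold. For each inequivalent pair, it enumerates ground queries until it finds one on which the pair disagrees, and it puts that query to the oracle. The models consistent with all answers form exactly the ground equivalence class of the true model. The algorithm outputs the statements common to them. ∎

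## 7 Conclusion

Complete constraint-based discovery is possible for feedback alone and for relational structure alone, but not for their unrestricted combination. Whether a feedback dependency can be ruled out is undecidable at four hops. Under path semantics, complete discovery is possible up to three hops with no acyclification assumption.

These results concern separation oracles. We do not construct faithful parametrizations, and we make no claim about methods that use more of the distribution than its independences. The algorithm of Theorem 2 establishes decidability and is not efficient. Its optimal complexity remains open, as does the case of exactly three hops under bridge burning semantics with relationships of higher arity.

## References

Ahsan, R.; Arbour, D.; and Zheleva, E. 2022. Relational causal models with cycles: Representation and reasoning. *CLeaR*. arXiv:2202.10706.

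Ahsan, R.; Arbour, D.; and Zheleva, E. 2023. Learning relational causal models with cycles through relational acyclification. *AAAI*. arXiv:2208.12210.

Courcelle, B. 1990. The monadic second-order logic of graphs I: Recognizable sets of finite graphs. *Information and Computation* 85.

Figueira, D.; and Romero, M. 2023. Conjunctive regular path queries under injective semantics. *PODS*. arXiv:2304.06232.

Forré, P.; and Mooij, J. M. 2017. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775.

Hemmecke, R.; Lindner, S.; and Studený, M. 2012. Characteristic imsets for learning Bayesian network structure. *International Journal of Approximate Reasoning* 53.

Lauritzen, S. L.; Dawid, A. P.; Larsen, B. N.; and Leimer, H.-G. 1990. Independence properties of directed Markov fields. *Networks* 20.

Lee, S.; and Honavar, V. 2015. Lifted representation of relational causal models revisited: Implications for reasoning and structure learning. arXiv:1508.02103.

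Lee, S.; and Honavar, V. 2016. A characterization of Markov equivalence classes of relational causal models under path semantics. *UAI*.

Li, C. T. 2024. A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107.

Maier, M.; Marazopoulou, K.; Arbour, D.; and Jensen, D. 2013. A sound and complete algorithm for learning causal models from relational data. *UAI*.

Maier, M.; Marazopoulou, K.; and Jensen, D. 2013. Reasoning about independence in probabilistic models of relational data. arXiv:1302.4381.

Mogensen, S. W.; and Hansen, N. R. 2022. Graphical modeling of stochastic processes driven by correlated errors. arXiv:2005.07568.

Mooij, J. M.; and Claassen, T. 2020. Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. *UAI*. arXiv:2005.00610.

Negro, M.; Piras, A.; Ahsan, R.; Arbour, D.; and Zheleva, E. 2025. Relational causal discovery with latent confounders. *UAI*. arXiv:2507.01700.

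Richardson, T. 1996. A polynomial-time algorithm for deciding Markov equivalence of directed cyclic graphical models. *UAI*.

Spirtes, P. 1995. Directed cyclic graphical representations of feedback models. *UAI*.

Stallings, J. R. 1983. Topology of finite graphs. *Inventiones Mathematicae* 71.

Verma, T.; and Pearl, J. 1990. Equivalence and synthesis of causal models. *UAI*.

Wang, H. 1963. Tag systems and lag systems. *Mathematische Annalen* 152.

## Appendix A: Graphs

An *acyclification* of $G$ orders each strongly connected component linearly. It has an edge $u\to v$ when $u$ precedes $v$ in their common component, or when $u\notin SC(v)$ has a child in $SC(v)$. The $\sigma$-separations of $G$ are the $d$-separations of any acyclification (Mooij and Claassen 2020, Proposition 2).

*Proof of Lemma 1.* (1) For $d$-separation this is the criterion of Lauritzen et al. (1990), which holds for cyclic graphs as well (Spirtes 1995). For $\sigma$-separation, restrict $G$ to $AN(\mathbf U\cup\mathbf V\cup\mathbf C)$, which contains every open walk between $\mathbf U$ and $\mathbf V$. Each strongly connected component has a node that is named by the query or has a child outside the component. Choose an acyclification that puts such a node last. Every node remains an ancestor of a query node. The $d$-family of the last node of a component is its $\sigma$-family in $G$, and it contains the $d$-families of the other members. The acyclic criterion now gives the claim.

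(2) At each collider outside $\mathbf C$, insert a detour down a shortest directed path to $\mathbf C$ and back.

(3) A set is covered in $G$ exactly when, in an acyclification, one of its members has all the others as parents. For the forward direction, take the last member of the set in the covering component. Thus covered pairs are the adjacencies of the acyclification, and covered triples are its triangles and unshielded colliders. Two acyclic graphs have the same $d$-separations exactly when they have the same adjacencies and unshielded colliders (Verma and Pearl 1990). ∎

For acyclic graphs, covered sets are the characteristic imset of Hemmecke, Lindner, and Studený (2012).

## Appendix B: Proof of Proposition 1

### B.1 A computation as one sequence

We use a standard encoding in the style of lag systems (Wang 1963). Fix a Turing machine with a one-way infinite tape and an undecidable halting problem. Assume it never moves left from its first square. Write its tape as a word in which the scanned symbol is annotated with the state, or is replaced by $\dagger$ once the machine has halted. Let $\Sigma$ contain these letters and two markers $\triangleright$ and $\#$.

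Define a map $\pi$ on three-letter words. If $a_2=\#$, then $\pi(a_1a_2a_3)$ is a blank followed by $\#$. Otherwise it is the next content of a tape square that holds $a_2$ and has neighbors $a_1,a_3$, with markers treated as unscanned squares. Where this does not describe a running computation, let it be a blank. Each value has length one or two and avoids $\triangleright$.

An input is a word $w=\triangleright\gamma_0\#$, where $\gamma_0$ is an initial tape of at least two squares with the head on the first. Define
$$x_0x_1x_2\cdots=w\ \pi(x_0x_1x_2)\ \pi(x_1x_2x_3)\ \pi(x_2x_3x_4)\cdots.$$
The block $\pi(x_jx_{j+1}x_{j+2})$ begins at position
$$p(j)=|w|+\sum_{0\le i<j}|\pi(x_ix_{i+1}x_{i+2})|\ \ge\ j+3,$$
so the sequence is well defined. Up to the first halting tape it reads $\triangleright\gamma_0\#\gamma_1\#\gamma_2\#\cdots$, where $\gamma_k$ is the tape after $k$ steps, padded to $|\gamma_0|+k$ squares. Hence the set $\mathrm{Halt}$ of inputs for which $\dagger$ occurs is undecidable.

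### B.2 The diagram

Call entities of class $E$ *cells*. For each symbol $g\in\{n,f\}\cup\{\lambda_a:a\in\Sigma\}$, take binary classes $R_g,R_g'$ between $E$ and $F$. Let $P_g=[E,R_g,F,R_g',E]$. Write $g(c)$ for the end of the $P_g$-walk from $c$, if it exists. Each $g$ is a partial injection on cells.

A cell $c$ *has label* $a$ if $P_{\lambda_a}|_c\neq\emptyset$, that is, if $\lambda_a(c)$ exists and differs from $c$. The map $n$ will move to the next position of the sequence, and $f$ will send position $j$ to $p(j)$.

For $\ell\in\{1,2\}$, consider applying $n$, $f$, $n^{-\ell}$ and $f^{-1}$ in this order. Write this as $m=2(\ell+3)$ two-hop steps $[A_{k-1},R_k,A_k]$, where $A_0=A_m=E$. For each value of $\ell$, add new ternary classes $S_1,\dots,S_m$ on $E,F,H$, and put $S_{m+1}=S_1$. With all cardinalities ONE, this completes $\Delta_0$. It does not depend on $w$.

### B.3 Routines

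A *routine* from a state $q$ to a state $q'$ is a list of instructions $\mathrm{go}(P)$ and $\mathrm{watch}(P)$. Its go instructions define a chain of ties from $q$ to $q'$ through fresh states. An instruction $\mathrm{watch}(P)$ ties the current state by $P$ to a fresh alarm state.

An *execution* is a path in the configuration graph that follows the whole chain. It is *silent* if every watched terminal set along it is empty. All executions in a quiet component are silent.

We use these abbreviations.

- $\mathrm{move}(g^{\pm1})$ follows $P_g$ or its reversal by two go instructions of two hops each. Powers mean repetition.
- $\mathrm{loop}(P)$, for a square $P$, is $\mathrm{watch}(P)$ followed by two such go instructions along $P$. It has a silent execution exactly when the $P$-walk exists and returns to its start.
- $\mathrm{has}(a)$ is $\mathrm{go}(P_{\lambda_a});\mathrm{go}(\bar P_{\lambda_a})$.
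- $\mathrm{label}(a)$ is $\mathrm{has}(a)$, then $\mathrm{watch}(P_{\lambda_{a'}})$ for every $a'\ne a$, then $\mathrm{has}(a)$ again. It has a silent execution exactly when $a$ is the only label of the current cell, and it returns to that cell.
- $\mathrm{read}(a_1\cdots a_k)$ is $\mathrm{label}(a_1);\mathrm{move}(n);\cdots;\mathrm{move}(n);\mathrm{label}(a_k);\mathrm{move}(n^{-(k-1)})$.
- $\mathrm{close}(\ell)$ performs, for $k=1,\dots,m$,
$$\mathrm{loop}[A_{k-1},R_k,A_k,S_k,A_{k-1}];\quad \mathrm{go}[A_{k-1},R_k,A_k];\quad \mathrm{loop}[A_k,S_k,H,S_{k+1},A_k].$$

**Claim.** A silent execution of $\mathrm{close}(\ell)$ from $c$ ends at $c$, and $f(n(c))=n^\ell(f(c))$ with both sides defined.

Let $u_0=c,u_1,\dots,u_m$ be the entities reached after each round. The first loop of round $k$ shows that one $S_k$-item contains both $u_{k-1}$ and $u_k$. The second loops, for $k<m$, show that these $m$ items all have the same $H$-participant. The last loop shows that the $S_1$-item at this participant contains $u_m$. Its cell is $u_0$, so $u_m=u_0$. This proves the claim.

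The patrol $\Pi_w$ has *main states* $\mathsf{start},\mathsf{run},\mathsf{goal}$ of class $E$, and the following routines.

- **Init**, from $\mathsf{start}$ to $\mathsf{run}$: first $\mathrm{loop}(P_f)$, then $|w|$ repetitions of $\mathrm{close}(2);\mathrm{move}(n)$, then $\mathrm{read}(w)$.
- **Step**$_\alpha$, from $\mathsf{run}$ to $\mathsf{run}$, for each $\alpha=a_1a_2a_3$ with $a_1\ne\dagger$ and $a_2\ne\triangleright$:
$$\mathrm{read}(\alpha);\ \mathrm{move}(f);\ \mathrm{read}(\pi(\alpha));\ \mathrm{move}(f^{-1});\ \mathrm{close}(|\pi(\alpha)|);\ \mathrm{read}(\alpha);\ \mathrm{move}(n).$$
- **Stop**, from $\mathsf{run}$ to $\mathsf{goal}$: $\mathrm{read}(\dagger)$.

### B.4 Parts (1) and (2)

Let $K$ be a quiet component. Each go instruction acts as a partial injection. Removing the main configurations from $K$ therefore leaves disjoint paths, each following part of one routine. Such a path connects two main configurations only if it is the interior of an execution. So the executions in $K$ form a weakly connected directed graph on its main configurations.

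At most one execution leaves $(c,\mathsf{run})$, because the opening reads of Stop and of the Step routines are mutually exclusive. At most one enters it. Indeed, the closing reads of different Step routines are mutually exclusive, Init requires the only label of $c$ to be $\triangleright$, and every Step requires a different label.

Start configurations have no incoming execution and at most one outgoing execution. The reverse holds for goal configurations. The directed graph is thus a path or a cycle, which proves (1).

Suppose $K$ contains a start and a goal configuration. The path then consists of Init, some Steps, and Stop. Call the starting cell $c_{-|w|}$, and put $c_{j+1}=n(c_j)$ whenever this is defined. These cells need not be distinct.

The first loop of Init gives $f(c_{-|w|})=c_{-|w|}$. By the claim, Init ends at $c_0$ with $f(c_0)=c_{|w|}$. After $j$ Steps the following invariant holds:

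> The current cell is $c_j$, we have $f(c_j)=c_{p(j)}$, and $x_i$ is the only label of $c_i$ for $0\le i<p(j)$.

For $j=0$, the labels are given by $\mathrm{read}(w)$. Since $p(j)\ge j+3$, a Step from $c_j$ must have $\alpha=x_jx_{j+1}x_{j+2}$. Its middle read verifies the labels from $p(j)$ to $p(j+1)-1$, and the claim gives $f(c_{j+1})=c_{p(j+1)}$. So the invariant persists. When Stop is executed at $c_j$, we obtain $x_j=\dagger$, and $w\in\mathrm{Halt}$. This proves (2).

### B.5 Part (3)

Let $\theta$ be the first index with $x_\theta=\dagger$. For $-|w|\le j<0$, put $p(j)=|w|+2j$ and $x_j=\dagger$. Take distinct cells $c_j$ for $-|w|\le j\le p(\theta)$, and give each a twin cell $c_j'$. Define the following maps.

- The map $n$ sends each $c_j$ to the next one, cyclically.
- The map $f$ sends $c_j$ to $c_{p(j)}$ for $-|w|\le j\le\theta$. It is injective because $p$ is strictly increasing.
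- The map $\lambda_a$ exchanges $c_j$ and $c_j'$ if $a=x_j$, and fixes $c_j$ otherwise.

Realize each value $g(c)$ by a fresh $F$-entity and items of classes $R_g,R_g'$.

For $-|w|\le j<\theta$, put $\ell=p(j+1)-p(j)$. Applying $n,f,n^{-\ell},f^{-1}$ from $c_j$ visits entities $u_0,\dots,u_m$ with $u_m=u_0$. Add a fresh $H$-entity and, for each $k$, an $S_k$-item joining it to $u_{k-1}$ and $u_k$. For fixed $\ell$ and $k$, different values of $j$ give different entities $u_{k-1}$ and different entities $u_k$, since every step is injective. So the cardinalities hold. This is $s^*$, and all its entities have degree at least two.

By construction, Init, the Steps at $c_0,\dots,c_{\theta-1}$, and Stop at $c_\theta$ have silent executions. Every walk that they follow or watch exists. Let $K^*$ be their component. The rest of $K^*$ arises from entering another routine, forward or backward, at some $(c_j,\mathsf{run})$ with $0\le j\le\theta$.

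- Going forward, every other routine fails within its opening read.
- Going backward, Init fails within $\mathrm{read}(w)$ unless $j=0$, since only $c_0$ among the cells $c_i$ has label $\triangleright$.
- Going backward, Step$_\alpha$ moves to $c_{j-1}$ and fails within its closing read, unless it is the Step actually executed there. For $j=0$ it always fails, since $c_{-1}$ has label $\dagger$.

These unfinished attempts use only moves along $n$ and label tests at cells $c_i$. All walks needed for them exist. From either direction, the watches of $\mathrm{label}(a)$ are reached only after $\mathrm{has}(a)$ succeeds. They raise no alarm, because each $c_i$ has exactly one label. Hence $K^*$ is quiet and saturated. ∎

## Appendix C: Unfolding and the Separation Oracle

*Proof of Lemma 2.* For each walk of positive length, attach to $s_0$ a path with fresh interior vertices that maps onto the walk. Deleting the edges of $s_0$ and one edge from each path leaves a forest. So the resulting multigraph has cycle rank at most $a+k$.

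Whenever two edges share an endpoint and have the same image in $s$, identify them and their other endpoints. These are the folds of Stallings (1983). They do not increase the cycle rank. They never identify distinct vertices of $s_0$, whose images differ. When no fold remains, the graph is simple and the map to $s$ is injective on every neighborhood.

For each missing participant of a relationship item, add a leaf mapped to the corresponding participant in $s$. Injectivity on neighborhoods transfers the cardinality constraints and the distinctness of tuples from $s$. We obtain a skeleton $s'$ whose treewidth is at most its cycle rank plus one.

A ground edge is witnessed by a simple path in the skeleton, so a ground walk gives a skeleton walk by concatenation. Any lift of a simple path is simple. The lifted paths therefore witness the lifted ground edges. ∎

*Proof of Lemma 3.* We use the following theorem (Courcelle 1990). Given $k$ and a monadic second-order sentence about vertex-labeled graphs, it is decidable whether some finite graph of treewidth at most $k$ satisfies it.

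Being a skeleton and the relation $j\in P|_i$ are first-order properties. A set of ground nodes is represented by one set of items per attribute. Reachability is expressible in monadic second-order logic, so ancestors and strongly connected components are too.

The existence of an open walk is again a reachability statement. Its states record the current node, the direction of the last edge, and whether that edge stayed within a strongly connected component. These data and the next edge determine whether the current node blocks the walk. Both properties in the lemma are therefore expressed by computable sentences. ∎

*Proof of Proposition 4.* Let the query have $u$ variables, each of at most $\kappa$ hops. Suppose separation fails on a skeleton $s$ with base $b$. We show that it fails on a skeleton of computably bounded treewidth, so that Lemma 3 applies.

The union $\Omega$ of the terminal sets has at most $u$ nodes. Let $\mathbf C\subseteq\Omega$ be the conditioning set. Take an open walk with all colliders in $\mathbf C$, and cut it at every visit to $\Omega$. Classify the pieces by their first node, their last node, and the directions of their first and last edges. Keep one piece from each of the at most $4u^2$ classes, and replace every piece by the one kept from its class. The interiors of the pieces have no colliders and avoid $\mathbf C$. Each junction keeps its status as a collider or non-collider.

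Under $\sigma$-separation, a kept piece may have an end edge $c\to v$ with $c\in\mathbf C$. Since the original walk was open, $v\in SC(c)$. Record a directed path from $v$ to $c$ for each such edge.

Let $s_0$ be the ball of radius $\kappa+1$ around $b$, together with the items of these nodes $v$. Its size is computably bounded, because an item has at most one neighbor in each class. Apply Lemma 2 to the recorded paths and the kept pieces, cutting the latter at the nodes $v$.

Items within distance $\kappa$ of $b$ have the same neighbors in $s'$ as in $s$, so the terminal sets are unchanged. The lifted pieces concatenate to a walk between the original endpoints. Their interior nodes avoid $\mathbf C$, since their images do. All colliders lie in $\mathbf C$. Under $d$-separation, no non-collider lies in $\mathbf C$. Under $\sigma$-separation, the lifted recorded paths show that such non-colliders point only within their strongly connected components. The walk is open, as required.

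Now impose the degree condition over $\Delta$. If $s$ meets it, then $s'$ meets it within distance $\kappa$ of $b$, which is a first-order condition. Conversely, suppose separation fails on a skeleton meeting this local condition. Let $e$ be an entity of degree less than two, and let $R$ be a relationship class available to $e$ in which it does not yet participate. Take a fresh skeleton with one item of every class, and reattach its $R$-item to $e$ in place of the fresh entity of the same class.

Every entity class of $\Delta$ lies in at least three relationship classes, so all fresh entities keep degree at least two. Repeating this repairs all degrees. The terminal sets do not change, and adding ground edges cannot block an open walk. It therefore suffices to apply Lemma 3 with the local condition. ∎

## Appendix D: Proof of Corollary 1

(1) Only $\mathrm{close}(\ell)$ uses ternary relationships. Replace its classes by binary classes $S_k$ between $A_k$ and $H$, for $0\le k<m$, and put $S_m=S_0$. In round $k$, watch the path
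$$[A_{k-1},R_k,A_k,S_k,H,S_{k-1},A_{k-1}],$$
follow it by three two-hop go instructions, and then perform $\mathrm{go}[A_{k-1},R_k,A_k]$.

The classes of this path are distinct except at its ends. A silent execution thus shows that the $S_k$-item at $u_k$ and the $S_{k-1}$-item at $u_{k-1}$ have the same $H$-participant. So the $S_0$-items at $u_m$ and $u_0$ coincide, and $u_m=u_0$. In $s^*$, join each fresh $H$-entity to $u_k$ by an $S_k$-item. The rest of the proof is unchanged, with hop threshold six.

(2) Call an item of a relationship class of $\Delta_0$ *duplicated* if it shares a participant with another item of its class. We extend $\Pi_w$ so that nearby duplicated items raise an alarm.

For each non-alarm state $q$, take every path $P$ of one to three hops from its class that is valid in the one-to-one diagram $\Delta_0$. Add a state $q_P$, and tie it by one hop to the state of the next shorter prefix of $P$. The state of the zero-hop prefix is $q$. If $P$ ends in a relationship class $R$, tie $q_P$ to a fresh alarm state by $[R,A,R]$ for each participant class $A$. Define $\mathcal M_w$ and $\mathcal M_w^+$ from this patrol as before. All dependency paths are squares or have at most two hops, so the semantics agree.

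In a quiet component, no relationship item within three $\Delta_0$-hops of an original configuration is duplicated. Each new configuration then has a unique neighbor toward its original state, so the new states form dead ends. Deleting all duplicated items leaves a one-to-one skeleton over $\Delta_0$. On it, the original configurations of the component, if any, form a quiet component of $\Pi_w$. Hence parts (1) and (2) of Proposition 1 still hold, and so does Proposition 2.

If $w\in\mathrm{Halt}$, the skeleton $s^{**}$ has no duplicated items, so the component containing $K^*$ stays quiet. The open walk in Proposition 3(1) and the blocking argument of its Step 5 apply on $s^{**}$. These two ground queries exclude $\delta$ from every ground equivalent model. Ground queries are computable, so the proofs of Theorem 1(1) and 1(2) apply. ∎
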